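# Causal Reductions under Feedback Need $mn+\Theta(m+n)$ Confounder States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent confounders can be arbitrarily complex, so it matters how much of that complexity a causal model must retain. Ilse, Forré, Welling and Mooij showed that a confounder with $m$ states reproduces all observational and interventional distributions of a treatment with $m$ values, provided that the outcome does not cause the treatment. We determine what happens without this assumption. If the outcome has $n$ values and $m,n\ge3$, the worst-case number of states lies between $mn+m+n-9$ and $mn+11(m+n)$. Thus even the joint space of treatment and outcome is too small, but only by an additive term of order $m+n$. For a binary treatment the number is $2n$, up to an error of two. The general upper bound rests on a complete description of the constraints between observational and interventional distributions under feedback: besides the known bounds, there is one inequality for each tree on the values of the two variables. Last, we show that preserving convergence to equilibrium can asymptotically double the required number of states, and that two countable variables can require a confounder without atoms.

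**Keywords:** causal reduction, latent confounding, cyclic structural causal models, cardinality bounds, combining observational and interventional data

## 1. Notation

The treatment $X$ and the outcome $Y$ take values in disjoint sets $\mathcal X$ and $\mathcal Y$. Except in Section 7.2, these sets have finite sizes $m,n\ge2$, and $N:=m+n$. A *model* is a structural causal model
$$X=f(Y,W,U_X),\qquad Y=g(X,W,U_Y), \tag{1}$$
with independent exogenous variables $W,U_X,U_Y$. The variable $W$ collects all latent confounders. The private noises $U_X,U_Y$ are unrestricted. The *response functions* $F:=f(\cdot,W,U_X)$ and $G:=g(\cdot,W,U_Y)$ are independent given $W$.

The model is *simple* (Bongers et al., 2021) if (1) almost surely has exactly one solution. For finite spaces, this is necessary for the observational distribution to exist and be unique: if there were several solutions with positive probability, selecting the first or the last in a fixed order would give different distributions. A simple model entails the *triple*
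$$p(x,y),\qquad a(x|y):=p(x|\mathrm{do}(y))=P(F(y)=x),\qquad b(y|x):=p(y|\mathrm{do}(x))=P(G(x)=y).$$
Two simple models are (interventionally) *equivalent* if their triples agree. We write $\kappa(m,n)$ for the least $r$ such that every simple model is equivalent to a simple model in which $W$ has at most $r$ states.

## 2. Introduction

In this work, we determine how far the causal reduction of Ilse et al. (2021) extends. Their construction replaces all latent confounders by a copy of the treatment. Its only structural assumption is that $Y$ is not an ancestor of $X$, and their extension to simple models excludes cycles through $X$ or $Y$. Such cycles arise when a dose is adjusted to the symptom that it treats, or a price to the demand that it induces.

A natural guess is that, under feedback, one should copy the whole loop and take $W\in\mathcal X\times\mathcal Y$. Our main result is that this guess is false, but nearly gives the right size:
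$$mn+m+n-9\ \le\ \kappa(m,n)\ \le\ mn+11(m+n)\qquad(m,n\ge3). \tag{2}$$
Binary treatments behave differently, with $2n-2\le\kappa(2,n)\le2n+2$. Without feedback, two states would suffice for every $n$.

We first prove the lower bounds in Section 4. The examples converge to their equilibrium from every starting point, and they can be chosen with strictly positive distributions.

Next, in Section 5, we characterize the triples of simple models. The observational probability of a rectangle $A\times B$ is bounded by the weight of a minimum spanning tree on $A\cup B$, with weights computed from the triple. Together with the bounds of Manski and Nagin (1998), these inequalities are complete.

In Section 6 we use this characterization to construct the reduction. A triple has about $3mn$ parameters, and the construction leaves about $2mn$ of them to the private noise. The difficulty is to do so without ever creating a second equilibrium.

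Last, Section 7 gives two stronger obstructions, for reductions that preserve convergence and for countable spaces.

## 3. Related work

Earlier bounds on latent cardinalities come from three arguments: (i) enumerating response functions (Balke and Pearl, 1997), (ii) applying Carathéodory's theorem (Rosset et al., 2018; Fraser, 2020; Zhang et al., 2022), and (iii) copying the treatment (Ilse et al., 2021). These works treat acyclic models. The second argument carries over to (1) and gives $\kappa(m,n)\le3mn-m-n$, since triples lie in an affine space of dimension $3mn-m-n-1$. By the third, no acyclic example can require more than $\max(m,n)$ states. We know of no earlier result that narrows this gap.

Cyclic models with latent variables were put on a rigorous footing by Bongers et al. (2021). Ferradini et al. (2025) assign distributions to finite models that are not uniquely solvable by post-selection, a semantics that we do not use. In econometrics, unique solvability is studied under the names coherency and completeness (Heckman, 1978; Lewbel, 2007; Chesher and Rosen, 2012). Our treatment of the binary case starts from a solvability criterion found in Lewbel (2007).

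Our proofs borrow three further ideas. Lemma 4.1 combines the rectangle argument of communication complexity with a dimension count. The proof of Theorem 5.1 adapts the primal-dual method for optimal arborescences (Edmonds, 1967; Fulkerson, 1974), contracting only cycles of length two. Section 6 uses extreme-point rounding in the manner of Beck and Fiala (1981).

## 4. Causal reductions with feedback

### 4.1 Replacing response functions by pointers

Let $K$ be the complete bipartite graph with sides $\mathcal X$ and $\mathcal Y$. Each edge $uv$ carries two *arcs*, $(u,v)$ and $(v,u)$. We merge $F$ and $G$ into one map $\sigma$ on the vertices, and write $u\to v$ ("$u$ points to $v$") if $\sigma(u)=v$.

A solution of (1) is an edge whose ends point to each other. We call $\sigma$ a *configuration* if there is exactly one such edge, the *equilibrium* $e(\sigma)$. Every simple model defines a random configuration. Conversely, every random configuration defines a simple model, by taking $W=\sigma$.

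A configuration is *convergent* if following the pointers from any vertex leads to the equilibrium. In other words, updating $X$ and $Y$ alternately converges from every initial value. A model is convergent if its configuration is almost surely convergent.

It is convenient to describe a triple by $p$ and
$$c(x,y):=b(y|x)-p(x,y),\qquad c(y,x):=a(x|y)-p(x,y).$$
With $p(u)$ denoting the marginal probability of the value $u$, we have
$$\sum_v c(u,v)=1-p(u),\qquad \sum_{u,v}c(u,v)=N-2. \tag{3}$$
In a simple model, $c(u,v)=P(u\to v,\ u\notin e(\sigma))$. Hence $\bar c(uv):=c(u,v)+c(v,u)$ is the probability that exactly one end of $uv$ points to the other.

### 4.2 Models that cannot be reduced

We look for models in which the private noise is of no use. Call a set $\mathcal C$ of configurations *rigid* if:

* **(R1)** any two distinct members of $\mathcal C$ differ both in $F$ and in $G$;
* **(R2)** every random configuration that has the same triple as a mixture over $\mathcal C$ lies in $\mathcal C$ almost surely.

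The *rank* of $\mathcal C$ is the dimension of the linear span of the vectors $(p,c)$ of its members.

**Lemma 4.1.** *If $\mathcal C$ is rigid and has rank at least $r$, then there is a mixture over $\mathcal C$ for which every equivalent simple model has at least $r$ confounder states. If (R2) is only known for convergent random configurations, the conclusion holds for equivalent convergent models.*

We build a rigid set in three steps. First, put $k=m-2$ and $l=n-2$, and label the values as
$$\mathcal X=\{x_0,x_1,\dots,x_k,x_*\},\qquad \mathcal Y=\{y_0,y_1,\dots,y_l,y_*\}.$$
The indices $i$ and $j$ always range over $1,\dots,k$ and $1,\dots,l$. We call the vertices $x_i,y_j$ *leaves*.

Second, give every vertex a *default* pointer. Each vertex of $\mathcal X$ points to $y_0$, and each vertex of $\mathcal Y$ points to $x_0$.

Last, override the defaults along a single path, in one of the following ways:
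$$\begin{aligned}
\alpha_{ij}&:\ y_0\to x_0\to y_j\rightleftarrows x_i, &\qquad \alpha'_{ij}&:\ x_0\to y_0\to x_i\rightleftarrows y_j,\\
\beta_{j}&:\ y_0\to x_0\to y_j\rightleftarrows x_*, & \beta'_{i}&:\ x_0\to y_0\to x_i\rightleftarrows y_*,\\
\gamma_{j}&:\ y_0\to x_0\to y_j\to x_*\rightleftarrows y_*, & \gamma'_{i}&:\ x_0\to y_0\to x_i\to y_*\rightleftarrows x_*.
\end{aligned} \tag{4}$$
These configurations are convergent, because each path contains both $x_0$ and $y_0$. They form a rigid set of large rank, which gives the following result. All proofs are in Appendix A.

**Theorem 4.2 (Lower bound).** *For $m,n\ge3$ there is a convergent model for which every equivalent simple model has at least $mn+m+n-9$ confounder states. For $m,n\ge2$ the same holds with $mn-2$. In both cases the model can be chosen with $p,a,b$ strictly positive.*

In particular, if $m,n\ge3$ and $m+n\ge10$, a confounder with values in $\mathcal X\times\mathcal Y$ does not suffice.

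## 5. Parameter constraints in the finite case

### 5.1 Tree inequalities

To construct a reduction, we need to know which changes to a triple keep it realizable.

**Theorem 5.1 (Complete constraints).** *Let $p$ be a distribution on $\mathcal X\times\mathcal Y$, and let $a,b$ be Markov kernels. Then $(p,a,b)$ is the triple of a simple model if and only if $c\ge0$ and, for every tree $T$ in $K$ with vertex set $A\cup B$, where $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$,*
$$p(A\times B)\ \le\ \sum_{e\in T}\bigl(1-\bar c(e)\bigr)\ =\ \sum_{xy\in T}\bigl(1-p(y|\mathrm{do}(x))-p(x|\mathrm{do}(y))+2p(x,y)\bigr). \tag{5}$$

For fixed $A$ and $B$, only a minimum spanning tree has to be checked.

We will also use a second form of (5). An *exit* of $T$ is an arc $(u,v)$ such that $u$ is a vertex of $T$ and $uv$ is not an edge of $T$. The vertex $v$ may belong to $T$. Put
$$\mathrm{out}(T):=\sum_{(u,v)\text{ exit of }T}c(u,v),\qquad \mathrm{miss}(T):=p\bigl((\mathcal X\setminus A)\times(\mathcal Y\setminus B)\bigr).$$
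By (3), $\mathrm{out}(T)=|A|+|B|-p(A)-p(B)-\sum_{e\in T}\bar c(e)$. Also $\mathrm{miss}(T)=1-p(A)-p(B)+p(A\times B)$. Since $T$ has $|A|+|B|-1$ edges,
$$\mathrm{out}(T)-\mathrm{miss}(T)=\sum_{e\in T}\bigl(1-\bar c(e)\bigr)-p(A\times B). \tag{6}$$
So (5) says that $\mathrm{out}(T)\ge\mathrm{miss}(T)$. For a tree with one vertex, this holds with equality.

### 5.2 Case study: an experiment on the outcome

Suppose that we have observational data and can intervene only on $Y$. Combining $c\ge0$, (3) and the one-edge trees gives
$$p(x,y)\ \le\ p(y|\mathrm{do}(x))\ \le\ p(x,y)+1-\max\{p(x),\,p(x|\mathrm{do}(y))\}.$$
The bound used by Ilse et al. (2021) has $p(x)$ in place of the maximum. An experiment on the outcome can therefore narrow down the effect of the treatment.

Larger trees are also needed. Let $m=n=3$ and $p(x_1,y_1)=p(x_3,y_3)=\frac12$. Let $b(\cdot|x_1)$ and $b(\cdot|x_2)$ be uniform on $\{y_1,y_2\}$, let $b(\cdot|x_3)$ be uniform on $\{y_1,y_3\}$, and define $a$ symmetrically. Then $c\ge0$ and all one-edge inequalities hold. For the path $x_1,y_2,x_2,y_1$, however, (5) reads $\frac12\le0$.

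## 6. Reduction in the finite case

### 6.1 General treatments

Two vertices that choose their pointers independently may choose each other, and so create a second equilibrium. This cannot happen on an edge that is used in only one direction. We therefore write a given triple as the average of two triples, in each of which all but $O(N)$ edges are one-way.

First, we set aside the edges that should not be changed. Let $H_0$ consist of the edges with $\bar c(e)>\frac12$. By (3), $|H_0|\le2N$. For each vertex $u$, select the two edges $uv\notin H_0$ with the largest values of $c(u,v)$, breaking ties arbitrarily and selecting all such edges if there are fewer than two. Let $H_1$ be the set of selected edges, so $|H_1|\le 2N$. Let $L$ be the set of edges outside $H_0\cup H_1$.

Second, we orient almost all edges of $L$. Let $t$ be an extreme point of
$$\Bigl\{t\in[-1,1]^L:\ \sum_{v:\,uv\in L}t(uv)\,c(u,v)=0\ \text{ for every vertex }u\Bigr\}.$$
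This polytope contains $0$ and is cut out of a cube by $N$ equations. Hence $H_2:=\{e\in L:|t(e)|<1\}$ has at most $N$ elements. For a sign $s\in\{+1,-1\}$, define
$$c^s(x,y):=\bigl(1+s\,t(xy)\bigr)c(x,y),\qquad c^s(y,x):=\bigl(1-s\,t(xy)\bigr)c(y,x)\qquad(xy\in L),$$
and let $c^s:=c$ on all other arcs. Both vectors $c^s$ are nonnegative and satisfy (3), and their average is $c$. The set $H:=H_0\cup H_1\cup H_2$ has at most $5N$ edges. On every edge outside $H$, each $c^s$ vanishes in at least one direction.

**Lemma 6.1.** *If $(p,c)$ is entailed by a simple model, then so are $(p,c^{+1})$ and $(p,c^{-1})$.*

Last, we let the confounder record only the sign, the equilibrium and the pointers along $H$. All other pointers are drawn from private noise. Only $mn+O(N)$ expectations then have to be preserved, and Carathéodory's theorem gives the upper bound in (2).

**Theorem 6.2 (Causal reduction with feedback).** *Every simple model is equivalent to a simple model with at most $mn+11(m+n)$ confounder states.*

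### 6.2 Binary treatments

Theorem 4.2 gives $\kappa(3,n)\ge4n-6$, so the excess over $mn$ is already linear in $n$ for a ternary treatment. For a binary treatment it is bounded.

**Theorem 6.3.** *For all $n\ge2$, we have $2n-2\le\kappa(2,n)\le2n+2$.*

## 7. Lower bounds in the convergent and countable cases

### 7.1 Preserving convergence

The reduced model of Theorem 6.2 has a unique equilibrium, but its pointers may also form longer cycles. If the model is meant to describe the limit of an adjustment process, one may want the reduction to preserve convergence. For large $m$ and $n$, this requirement raises the worst-case number of states by a factor of at least $2-o(1)$.

**Theorem 7.1.** *For $m,n\ge3$ there is a convergent model for which every equivalent convergent model has at least $2(m-2)(n-2)$ confounder states.*

### 7.2 Countable spaces

Without feedback, a countable treatment always admits a countable confounder. With feedback this fails, even if the observational distribution is a point mass.

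**Theorem 7.2.** *There is a convergent model with countable $\mathcal X$ and $\mathcal Y$ such that, in every equivalent simple model, $P(W=w)=0$ for all $w$.*

## 8. Conclusion

We showed that the absence of feedback is essential to the causal reduction of Ilse et al. (2021). With feedback, the number of confounder states rises from $m$ to $mn+\Theta(m+n)$ for $m,n\ge3$, and from two to $2n+O(1)$ for a binary treatment. We also obtained all constraints between the observational and interventional distributions of a simple model with two finite variables.

Three questions remain open: (i) the constant in the term of order $m+n$, which we only place between $1$ and $11$; (ii) the coefficient of $mn$ for reductions that preserve convergence, which lies between $2$ (Theorem 7.1) and $3$ (Carathéodory's theorem); and (iii) the corresponding bounds for loops of more than two variables.

## Appendix A. Proofs

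### A.1 Proof of Lemma 4.1

Choose $r$ members of $\mathcal C$ with linearly independent vectors. Their mixtures form a simplex of dimension $r-1$. A linear subspace of dimension less than $r$ meets this simplex in a set of smaller dimension. Only finitely many subspaces are spanned by members of $\mathcal C$. We can therefore choose a mixture whose vector is not in the span of any $r-1$ members.

Consider an equivalent simple model with finitely many confounder states. For the second statement of the lemma, assume also that it is convergent. Let $w$ be a state of positive probability. Given $W=w$, the functions $F$ and $G$ are independent, so their joint support is a product set. This set lies in $\mathcal C$ by (R2), and it is therefore a single configuration by (R1). The vector of the model is thus a combination of one member of $\mathcal C$ per state, so there are at least $r$ states. ∎

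### A.2 Proof of Theorem 4.2

Let $\mathcal C$ be the set (4).

*Condition (R1).* The non-default values of $G$ are as follows.

| Member | Non-default values | Member | Non-default values |
|---|---|---|---|
| $\alpha_{ij}$ | $x_0\to y_j,\ x_i\to y_j$ | $\alpha'_{ij}$ | $x_i\to y_j$ |
| $\beta_j$ | $x_0\to y_j,\ x_*\to y_j$ | $\beta'_i$ | $x_i\to y_*$ |
| $\gamma_j$ | $x_0\to y_j,\ x_*\to y_*$ | $\gamma'_i$ | $x_i\to y_*,\ x_*\to y_*$ |

So $G$ determines the member. By the symmetry of (4), so does $F$.

*Condition (R2).* Let $\sigma$ be a random configuration with the triple of a mixture over $\mathcal C$. The zeros of $p$ and $c$, and the equation $\bar c(x_0y_0)=1$, imply that almost surely:

1. the equilibrium contains neither $x_0$ nor $y_0$;
2. every non-default pointer from a vertex outside the equilibrium has one of the forms $x_0\to y_j$, $y_0\to x_i$, $y_j\to x_*$, $x_i\to y_*$;
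3. exactly one of $x_0\to y_0$ and $y_0\to x_0$ holds.

Define
$$\nu(\sigma):=\mathbf 1[e(\sigma)\ne x_*y_*]+\#\{\text{leaves outside }e(\sigma)\text{ with a non-default pointer}\}.$$
The expectation of $\nu$ is determined by $(p,c)$, and $\nu=1$ on $\mathcal C$. Hence $\mathbb E\,\nu(\sigma)=1$.

By properties 2 and 3, either $y_0\to x_0\to y_j$ for some $j$, or $x_0\to y_0\to x_i$ for some $i$. By symmetry, it is enough to treat the first case. By property 1, $y_j$ does not point to $x_0$. So either $y_j$ is in the equilibrium, or it is outside the equilibrium and points to $x_*$. Both possibilities give $\nu\ge1$. Hence $\nu=1$ almost surely.

If $y_j$ is in the equilibrium, then $\nu=1$ and property 2 force all remaining pointers to be defaults. So $\sigma$ is some $\alpha_{ij}$ or $\beta_j$. Otherwise, they force the equilibrium to be $x_*y_*$ and all remaining pointers to be defaults. So $\sigma=\gamma_j$.

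*Rank.* Discard the members $\alpha'_{ij}$ with $i,j\ge2$, and consider a linear relation among the others. Each of the coordinates $c(y_j,x_*)$, $c(x_i,y_*)$, $p(x_*,y_j)$, $p(x_i,y_*)$ is nonzero for exactly one member, namely $\gamma_j,\gamma'_i,\beta_j,\beta'_i$ respectively. These members therefore have coefficient zero.

Let $z_{ij}$ be the coefficient of $\alpha'_{ij}$, with $z_{ij}=0$ for the discarded members. The coordinate $p(x_i,y_j)$ shows that $\alpha_{ij}$ has coefficient $-z_{ij}$. The coordinates $c(y_0,x_i)$ and $c(x_0,y_j)$ then show that all row and column sums of $z$ vanish. Since $z$ is supported on its first row and column, $z=0$. The rank is thus at least
$$kl+(k+l-1)+2(k+l)=mn+m+n-9,$$
and Lemma 4.1 applies.

*The bound $mn-2$.* Omit $x_*$ and $y_*$, put $k=m-1$ and $l=n-1$, and keep only the members $\alpha_{ij}$ and $\alpha'_{ij}$. Condition (R1) and properties 1 and 3 are unchanged. Now every leaf outside the equilibrium has its default pointer. So $y_0\to x_0\to y_j$ forces $y_j$ into the equilibrium, and $\sigma$ is some $\alpha_{ij}$. The other case is symmetric, which proves (R2). The rank is at least $kl+k+l-1=mn-2$.

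*Positivity.* The pairs (law of $F$, law of $G$) whose product is supported on configurations form a compact set. Hence the triples of simple models with at most $r-1$ states form a compact set, and a lower bound of $r$ states persists in a neighbourhood of a triple. Mix our model, with a small weight, with the uniform distribution on the pairs of constant functions $(F,G)$. These pairs are convergent, and the resulting triple is strictly positive. ∎

### A.3 Proof of Theorem 5.1

*Necessity.* The numbers $c(u,v)$ are probabilities, so $c\ge0$. Suppose that the equilibrium has no end in $T$. Then the vertices of $T$ point along pairwise distinct edges. As $T$ has fewer edges than vertices, one of these pointers is an exit. Taking expectations gives $\mathrm{out}(T)\ge\mathrm{miss}(T)$, which is (5).

*Sufficiency.* For a configuration $\sigma$, let $c^\sigma$ be the indicator vector of the arcs $(u,\sigma(u))$ with $u\notin e(\sigma)$. We say that $\sigma$ *uses* these arcs. Let $P_e$ be the convex hull of the vectors $c^\sigma$ with $e(\sigma)=e$. It is nonempty, because $F$ and $G$ may be constant.

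It suffices to show that $c\in\sum_e p(e)P_e$. By the separation theorem, this follows if for every cost vector $\omega$ on the arcs there are configurations $\sigma_e$, with $e(\sigma_e)=e$, such that
$$\langle \omega,c\rangle\ \ge\ \sum_e p(e)\,\langle \omega,c^{\sigma_e}\rangle. \tag{7}$$
The vectors $c$ and $c^\sigma$ all have coordinate sum $N-2$. So we may add a constant to $\omega$ and assume $\omega\ge0$.

*Step 1: prices.* We create a family $\mathcal T$ of trees, each with a price $\lambda_T\ge0$. At any time, the *reduced cost* of an arc is its cost minus the prices of all trees created so far of which it is an exit.

Every tree in $K$ has an exit, because $K$ is connected and is not a tree. When we create a tree, we set its price to the least reduced cost of its exits, and we *designate* one exit attaining this minimum. Reduced costs thus remain nonnegative and never increase, and every designated exit has reduced cost zero from then on.

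We begin by creating the $N$ one-vertex trees, which are the initial *current* trees. As long as two current trees have designated exits $(u,v)$ and $(v,u)$, we create the tree obtained by joining them with the edge $uv$. It replaces both among the current trees, and all three remain in $\mathcal T$.

When this process stops, call the current trees *final*. Their vertex sets partition the vertices of $K$. Both arcs of each of their edges have reduced cost zero. Their designated exits lie on pairwise distinct edges, none of which is an edge of a final tree.

*Step 2: configurations.* Fix $e=xy$, and let $x$ and $y$ point to each other. Define the other pointers of $\sigma_e$ separately in each final tree $T$:

* If $T$ contains neither $x$ nor $y$, let its root be the tail of its designated exit. The root points along that exit.
* If $T$ contains exactly one of $x$ and $y$, let that vertex be its root.
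* If $T$ contains both, let $T_0$ be the smallest member of $\mathcal T$ containing both. It was created by adding an edge $d$, which separates $x$ from $y$ in $T$. Delete $d$, and root the two resulting pieces at $x$ and $y$.

Every vertex other than a root points towards its root. No edge other than $e$ is pointed along from both ends, so $\sigma_e$ is a configuration. All arcs that it uses have reduced cost zero.

*Step 3: counting exits.* We claim that $\sigma_e$ uses exactly one exit of $R\in\mathcal T$ if $R$ contains neither $x$ nor $y$, and no exit otherwise.

Suppose first that $R$ contains the deleted edge $d$. Then $R\supseteq T_0$, so each of the two parts of $R-d$ contains its root, $x$ or $y$. Hence no exit is used.

In all other cases, $R$ is a subtree of a single rooted tree or piece. All its vertices point along edges of $R$, except for the vertex nearest to the root. If $R$ contains $x$ or $y$, that nearest vertex is $x$ or $y$, and it uses no arc. Otherwise it uses an exit of $R$. This proves the claim.

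Since the used arcs have reduced cost zero, $\langle \omega,c^{\sigma_e}\rangle$ is the total price of the trees that contain neither end of $e$. Since $c$ and all reduced costs are nonnegative,
$$\langle \omega,c\rangle\ \ge\ \sum_{R\in\mathcal T}\lambda_R\,\mathrm{out}(R)\ \ge\ \sum_{R\in\mathcal T}\lambda_R\,\mathrm{miss}(R)\ =\ \sum_e p(e)\,\langle \omega,c^{\sigma_e}\rangle .$$
This is (7). ∎

### A.4 Proof of Lemma 6.1

Since $c^s$ is nonnegative and satisfies (3), the pair $(p,c^s)$ defines two Markov kernels. By Theorem 5.1, it remains to check (5).

Consider an edge $uv\in L$, labelled so that $h:=c(u,v)\ge c(v,u)$. Because $uv$ was not selected, $u$ has two selected edges $uv'$ and $uv''$, and
$$c(u,v')\ge h,\qquad c(u,v'')\ge h,\qquad \bar c(uv')\le\tfrac12,\qquad \bar c(uv'')\le\tfrac12 .$$
On these two edges $c^s=c$. By (3), $h\le\frac13$, and so $\bar c^s(uv)\le2h\le\frac23$. Outside $L$, $\bar c^s=\bar c$ is a probability. Thus $\bar c^s\le1$ on all edges.

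Suppose that $(p,c^s)$ violates (5) for a tree $T$. As $(p,c)$ satisfies (5), $T$ contains an edge $uv\in L$, for which we use the notation above. By (6), we have both $\sum_{e\in T}(1-\bar c^s(e))<p(A\times B)$ and $\mathrm{out}^s(T)<\mathrm{miss}(T)$, where $\mathrm{out}^s$ is computed from $c^s$. The two right-hand sides are probabilities of disjoint events, so
$$\sum_{e\in T}\bigl(1-\bar c^s(e)\bigr)+\mathrm{out}^s(T)<1 .$$

All terms on the left are nonnegative. The edge $uv$ contributes at least $1-2h$. If $uv'$ is an edge of $T$, it contributes at least $\frac12\ge h$. If it is not, then $(u,v')$ is an exit and contributes at least $h$. The same holds for $uv''$. The left-hand side is therefore at least $1$, a contradiction. ∎

### A.5 Proof of Theorem 6.2

Draw a uniform sign $s$. Given $s$, draw a configuration $\sigma$ from a model that entails $(p,c^s)$, which exists by Lemma 6.1. Call a vertex $u\notin e(\sigma)$ *free* if it points along an edge outside $H$. Then
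$$P(u\text{ is free}\mid s)=\ell_s(u):=\sum_{v:\,uv\notin H}c^s(u,v).$$
The *sketch* of $(s,\sigma)$ consists of $s$, the equilibrium, the set of free vertices, and the pointers of all vertices that are not free. It determines the indicators of the following events:

* $e(\sigma)=e$, for each of the $mn$ edges $e$;
* $u\to v$ and $u\notin e(\sigma)$, for each of the $2|H|$ arcs with $uv\in H$;
* $u$ is free and the sign is $s$, for each of the $2N$ pairs $(u,s)$.

The indicators in the first group sum to one. In addition, each vertex is in exactly one of three situations: it is in the equilibrium, it points along $H$ from outside the equilibrium, or it is free. These $N+1$ affine relations are independent, because the indicators that $u$ is free occur only in the relation for $u$. So the indicator vectors lie in an affine space of dimension $mn+2|H|+N-1$.

By Carathéodory's theorem, some distribution on at most
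$$mn+2|H|+N\ \le\ mn+11N$$
sketches gives all these indicators their original expectations. It can be supported on sketches that originally had positive probability. Let $W$ have this distribution.

Given $W$, keep all recorded pointers. Each free vertex $u$ independently points to a vertex $v$ with $uv\notin H$, chosen with probability $c^s(u,v)/\ell_s(u)$. Here $\ell_s(u)>0$, because the sketch had positive probability. The free vertices of $\mathcal Y$ use $U_X$ and those of $\mathcal X$ use $U_Y$. This defines a model of the form (1).

*The model is simple.* The recorded equilibrium is a solution. Suppose that the ends of another edge $uv$ also point to each other. Neither end belongs to the recorded equilibrium. If $uv\in H$, both pointers were recorded, so the configuration that produced the sketch had two equilibria, which is impossible. If $uv\notin H$, both ends are free. This has probability zero, because $c^s(u,v)\,c^s(v,u)=0$.

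*The model is equivalent.* The distribution $p$ and the values of $c$ on $H$ are preserved by construction. For $uv\notin H$, the new value of $c(u,v)$ is
$$\sum_{s:\ \ell_s(u)>0}\frac{\ell_s(u)}2\cdot\frac{c^s(u,v)}{\ell_s(u)}=\frac{c^{+1}(u,v)+c^{-1}(u,v)}2=c(u,v).\qquad∎$$

### A.6 Proof of Theorem 6.3

The lower bound is part of Theorem 4.2. For the upper bound, let $\mathcal X=\{0,1\}$. A map from $\{0,1\}$ to itself has a unique fixed point exactly when it is constant. So a model is simple if and only if $F(G(0))=F(G(1))$ almost surely, and this common value is $X$.

Put $\pi_\xi:=P(X=\xi)$, $S_1:=\{y:a(1|y)\ge\pi_1\}$ and $S_0:=\mathcal Y\setminus S_1$. For $\xi\in\{0,1\}$ and $y\notin S_\xi$,
$$\max_{x}P(X=\xi,\ G(x)=y)\ \le\ a(\xi|y)\ \le\ \pi_\xi . \tag{8}$$
The first inequality holds because $X=\xi$ and $G(x)=y$ imply $F(y)=\xi$. The second follows from the definition of $S_\xi$.

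Fix $\xi$ with $\pi_\xi>0$, and collapse $S_\xi$ to one symbol. This leaves at most $r_\xi:=n-|S_\xi|+1$ symbols. Let $\mu^0$ and $\mu^1$ be the laws of the collapsed values of $G(0)$ and $G(1)$, given $X=\xi$.

Couple these laws by first putting mass $\min(\mu^0,\mu^1)$ on the diagonal. The two remainders have disjoint supports, so matching them greedily takes at most $r_\xi-1$ further pairs. The coupling has at most $2r_\xi-1$ support points. Under it, a symbol $y$ occurs in the pair with probability $\max(\mu^0(y),\mu^1(y))$.

Let $W$ consist of $\xi$, drawn with probability $\pi_\xi$, and a pair $(\eta_0,\eta_1)$ drawn from the corresponding coupling. It has at most $\sum_\xi(2r_\xi-1)=2n+2$ states. Given $W$, define new response functions as follows.

* Set $G'(x)=\eta_x$, unless $\eta_x$ is the collapsed symbol. In that case, draw $G'(x)$ privately from the law of $G(x)$ given $X=\xi$ and $G(x)\in S_\xi$.
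* Set $F'(y)=\xi$ if $y\in S_\xi$ or $y\in\{\eta_0,\eta_1\}$. Otherwise, privately set $F'(y)=\xi$ with some probability $\theta_y$, and $F'(y)=1-\xi$ with the remaining probability.

Then $F'(G'(0))=F'(G'(1))=\xi$. So the new model is simple and its treatment is $\xi$. For each $x$, the law of $(X,G(x))$ is preserved, and hence so are $p$ and $b$.

Finally, fix $y$ and let $\xi$ be the value with $y\notin S_\xi$. The event $F'(y)=\xi$ occurs only when the first component of $W$ is $\xi$. As $\theta_y$ runs from $0$ to $1$, its probability runs from the left-hand side to the right-hand side of (8). So we can choose $\theta_y$ to make it equal to $a(\xi|y)$. ∎

### A.7 Proof of Theorem 7.1

Use the labels and defaults of Section 4.2, and let $\mathcal C$ consist of the convergent configurations
$$\alpha'_{ij}:\ x_0\to y_0\to x_i\rightleftarrows y_j,\qquad\qquad \delta_{ij}:\ x_0\to y_0\to x_i\to y_j\to x_*\rightleftarrows y_* .$$
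Each of $F$ and $G$ determines $(i,j)$. Each also determines whether its starred argument has a default pointer, which distinguishes the two types. So (R1) holds.

The coordinate $p(x_i,y_j)$ is nonzero only for $\alpha'_{ij}$, and $c(x_i,y_j)$ is nonzero only for $\delta_{ij}$. So the rank is $2(m-2)(n-2)$.

Let $\sigma$ be a convergent random configuration with the triple of a mixture over $\mathcal C$. Almost surely, its equilibrium is the equilibrium of some member of $\mathcal C$, and each arc that it uses is used by some member. Hence $x_0\to y_0\to x_i$ for some $i$. The leaf $x_i$ does not point to $y_0$, since $p(x_i,y_0)=0$. So $x_i\to y_j$ for some $j$. By convergence, $y_j$ does not point to $x_0$, as that would close a cycle of length four.

Thus at least one leaf on each side has a non-default pointer. On each side the expected number of such leaves is one, because it is determined by the triple. So $x_i$ and $y_j$ are almost surely the only ones.

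The equilibrium must then be $x_iy_j$ or $x_*y_*$. In the first case, the starred vertices have their default pointers and $\sigma=\alpha'_{ij}$. In the second case, $y_j\to x_*$ and $\sigma=\delta_{ij}$. This proves (R2) for convergent random configurations, and Lemma 4.1 applies. ∎

### A.8 Proof of Theorem 7.2

Let $\mathcal X=\{x_*,x_1,x_2,\dots\}$ and $\mathcal Y=\{y_*\}\cup\{y_{kj}:1\le j\le k<\infty\}$. The confounder is a sequence of independent variables $J_k$, with $J_k$ uniform on $\{1,\dots,k\}$. The pointers are
$$x_*\rightleftarrows y_*,\qquad x_k\to y_{kJ_k}\to x_*,\qquad y_{kj}\to x_k\quad(j\ne J_k).$$
Every vertex reaches the unique equilibrium $x_*y_*$ within three steps.

Take any equivalent simple model, and consider in it the events
$$E_{kj}:=\{G(x_k)=y_{kj}\},\qquad E'_{kj}:=\{F(y_{kj})=x_k\}.$$
Their probabilities are $1/k$ and $1-1/k$. Their intersection has probability $p(x_k,y_{kj})=0$. So they are complementary up to a null set.

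Suppose that $P(W=w)>0$. Given $W=w$, the two events are both independent and complementary, so $P(E_{kj}\mid W=w)\in\{0,1\}$. For each $k$, one of $E_{k1},\dots,E_{kk}$ occurs almost surely. Hence one of them has conditional probability one, and
$$P(W=w)\le P(E_{kj})=1/k$$
for that $j$. This holds for every $k$, which contradicts $P(W=w)>0$. ∎
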